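\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Search}{\textnormal{\textsc{Search}}}

\title{The computational price of model selection\\
with unknown penalties over partially ordered classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

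\begin{document}
\maketitle

\begin{abstract}
We study how much more computation model selection requires than training
only the best class. Agarwal, Bartlett and Duchi bounded this overhead for
nested classes and for unrelated classes, assuming that the complexity
penalties are known. They asked what happens with data-dependent penalties,
and for structures between these two extremes. We answer both questions for
procedures that access the classes through empirical risk minimization. For
every partial order of inclusions and every monotone assignment of training
costs, we determine the minimax overhead up to constant factors. For each
$k$, choose an antichain among the classes that can process about $2^k$
samples within the budget, and form the union of these antichains. With known
penalties, the overhead is the \emph{largest size} of such a union. With
unknown penalties, it is the \emph{logarithm of the number} of such unions.
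The same formulas govern slow rates for bounded losses and fast rates for
convex least squares. For a nested hierarchy whose length is polynomial in the
budget $T$, having to estimate the penalties raises the overhead from
$\Theta(\log T)$ to $\Theta(\log^2 T)$.
\end{abstract}

\section{Introduction}

Given i.i.d.\ samples and a loss $\ell$, we wish to find a function with small
risk $R(f)=\E[\ell(z,f)]$. We have a collection of classes $\F_i$, with
optimal risks $R_i^*=\inf_{f\in\F_i}R(f)$. A model selection procedure should
return a function satisfying an oracle inequality
\begin{equation}\label{eq:oracle}
  R(f)\le \min_i\big\{R_i^*+\lambda(\gamma_i+\eps_i)\big\},
\end{equation}
where the penalty $\gamma_i$ measures the estimation error in class $i$, the
term $\eps_i$ accounts for the confidence level, and $\lambda$ is a constant.
The sharpest penalties depend on the unknown distribution. A large literature
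shows how to estimate them from
data~\cite{BBL02,LW04,BBM05,Kol06,AM09}, by methods that fit every class.

Agarwal, Bartlett and Duchi~\cite{ABD12}, extending work with
Levrard~\cite{ADBL11}, proposed to treat computation as the scarce resource.
A budget $T$ allows class $i$ to process $n_i(T)$ samples, fewer for larger
classes. The benchmark is~\eqref{eq:oracle} with $\gamma_i$ and $\eps_i$
evaluated at $n_i(T)$, which describes an oracle that spends its whole budget
on the right class. We say that a procedure has \emph{overhead} $B$ if it meets
this benchmark at cost $BT$. For nested classes they obtained overhead
$O(\log T)$ by training one class for each dyadic value of the penalty. For
$K$ unrelated classes they gave a bandit algorithm, whose overhead at equal
costs is $K$ up to logarithmic factors.

Their paper closes with two specific questions~\cite[Section 5]{ABD12}. Can
budgeted model selection use data-dependent penalties? And how does it depend
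on computation for structures between nested and unrelated classes? The first
question involves a circularity: the penalties determine which classes to
train, but estimating a penalty means training the class. The second arises as
soon as a model has two size parameters. Later methods such as successive
halving and Hyperband~\cite{JT16,LJDRT18} do not need known penalties, but
they make no use of inclusions. Early-stopped aggregation~\cite{OFJL26} climbs
a nested hierarchy until a criterion stops improving. It competes with the
first approximate local optimum, which need not be the best class.

In this paper we resolve both questions, with matching upper and lower bounds.
Let the classes be indexed by any partially ordered set $\cP$ of inclusions,
and let $m$ be a confidence parameter. Write
$\cP_k=\{i:n_i(T)\ge 2^km\}$, and define
\begin{equation}\label{eq:S}
  \cS=\big\{A_1\cup A_2\cup\cdots\;:\;A_k\text{ is an antichain of }\cP_k\big\},
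  \qquad \alpha=\max_{S\in\cS}|S|,\qquad H=\log_2|\cS|.
\end{equation}
Here an antichain is a possibly empty set of pairwise incomparable elements.
When the $\cP_k$ that are nonempty all coincide, the members of $\cS$ are the
Sperner families of Greene and Kleitman~\cite{GK76}. We prove that, for
procedures that access the classes by empirical risk minimization,
\begin{center}
\emph{the minimax overhead is $\Theta(H)$ with unknown penalties and
$\Theta(\alpha)$ with known penalties.}
\end{center}
The upper bound $O(H)$ is attained by one algorithm, which competes with every
monotone penalty that is valid for the distribution at hand. The lower bounds
allow randomization, synthetic training sets and outputs outside the classes.

The closest combinatorial result is that of Linial and
Saks~\cite{LS85a,LS85b}, who showed that locating a single threshold of a
monotone function on a poset takes a number of queries proportional to the
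logarithm of the number of antichains. We use their theorem as a subroutine,
and two further arguments are needed. First, the penalty has to be located at
about $\log T$ thresholds. Treating them separately can lose a factor
$\log T$. We combine them with only a constant loss, using the fact that a
narrow poset can be cut into two parts whose logarithmic antichain counts add
up to nearly twice its own. Second, a randomized procedure does not have to
learn the penalty. It only has to train the one useful class with constant
probability. An entropy argument shows that this weaker task is just as hard.

Section~\ref{sec:upper} gives the setting, the algorithm and its oracle
inequality. Section~\ref{sec:lower} proves the matching lower bound.
Section~\ref{sec:known} treats known penalties and evaluates both overheads
for several structures. The concentration arguments are in the appendices.

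\section{Model selection over partially ordered classes}\label{sec:upper}

Throughout, logarithms are to base two, and $C$ is a universal constant whose
value may change between occurrences.

\subsection{Assumptions}

We begin with the structure of the collection and the cost of using it.

\begin{assumption}\label{as:order}
The classes are indexed by a nonempty finite poset $(\cP,\preceq)$ with $K$
elements, and have costs $c_i\ge1$. If $i\preceq j$, then
$\F_i\subseteq\F_j$ and $c_i\le c_j$.
\end{assumption}

\begin{assumption}\label{as:access}
A procedure knows $\cP$ and the costs, and accesses the classes through a
training oracle. A \emph{call} to class $i$ on a list of $n$ examples costs
$c_in$ and returns a minimizer over $\F_i$ of the empirical risk on that list.
Evaluating the returned function on one example costs $c_i$. Drawing a fresh
sample costs one unit.
\end{assumption}

Costs are also linear in the sample size in the examples of~\cite{ABD12}. Fix
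a budget $T$ and an integer $m\ge1$, and put
\[
  n_i=\lfloor T/c_i\rfloor,\qquad s_i=\lfloor\log(n_i/m)\rfloor,
  \qquad\text{so that}\qquad \cP_k=\{i:s_i\ge k\}.
\]
We consider two statistical regimes.

\begin{assumption}\label{as:loss}
Each class contains a risk minimizer $f_i^*$, and one of the following holds.
\begin{itemize}
\item[(a)] \emph{Slow rates.} The loss takes values in $[0,1]$. We set
  $\eps_i=\sqrt{m/n_i}$.
\item[(b)] \emph{Fast rates.} Samples are pairs $(x,y)$ with $|y|\le1$, the
  loss is $(y-f(x))^2/4$, and each $\F_i$ is a convex set of functions with
  values in $[-1,1]$. We set $\eps_i=m/n_i$.
\end{itemize}
\end{assumption}

A class with $n_i<2m$ has $\eps_i>1/2$, so it imposes no constraint
in~\eqref{eq:oracle} once $\lambda\ge2$. We discard such classes and assume
that $s_i\ge1$ for all $i$. This also reduces an infinite collection with
$c_i\to\infty$ to a finite one. Since $\cS$ is closed under taking subsets, we
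have $1\le\alpha\le H\le K$.

It remains to say which penalties we compete with.

\begin{definition}\label{def:valid}
A vector $(\gamma_i)_{i\in\cP}$ is a \emph{valid penalty} if
$\gamma_i\le\gamma_j$ whenever $i\preceq j$, and if for each $i$ the output
$\hat f$ of the oracle on $n_i$ i.i.d.\ samples, with empirical risk $\Rh$,
satisfies
\begin{equation}\label{eq:valid}
  \big[R(\hat f)-R(f_i^*)\big]+\big[\Rh(f_i^*)-\Rh(\hat f)\big]\le\gamma_i
\end{equation}
with probability at least $1-e^{-m}$.
\end{definition}

Both brackets are nonnegative. Their sum is the centered form of the ideal
penalty studied in~\cite{AM09}. Monotonicity is also assumed in~\cite{ABD12}.
A valid penalty may depend on the distribution in any way.

\subsection{Two examples}

\begin{example}[Uniform deviations]\label{ex:global}
Under Assumption~\ref{as:loss}(a), the bounded differences inequality shows
that
\[
  \gamma_i=\E\sup_{f\in\F_i}\big(R(f)-\Rh_{n_i}(f)\big)+\sqrt{2m/n_i}
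\]
satisfies~\eqref{eq:valid}. The expectation increases with the class and
decreases with the sample size, so $\gamma$ is valid. By symmetrization, the
expectation is at most twice the Rademacher complexity of the loss class under
the true distribution. This is the benchmark for the data-dependent penalties
of~\cite{BBL02}.
\end{example}

\begin{example}[Localized complexities]
Under Assumption~\ref{as:loss}(b), let $r_i$ be the fixed point of the local
Rademacher complexity of $\F_i-\F_i$ at sample size $n_i$. It is monotone for
the same reasons, and $\gamma_i=C(r_i+m/n_i)$ is valid
by~\cite[Theorem 3.3]{BBM05}. For kernel classes, $r_i$ is governed by the
unknown spectrum of the covariance operator.
\end{example}

\subsection{The algorithm}\label{sec:alg}

The algorithm has three parts. A probe trains one class and certifies the
result. A search decides which classes to probe. A final step combines the
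trained functions.

\paragraph{Probing.}
To \emph{probe} class $i$, draw two fresh samples of size $n_i$ and call the
oracle on each, obtaining $f$ and $f'$. Let $\Rh'$ be the empirical risk on
the second sample. Return the \emph{candidate} $f$ and the \emph{certificate}
\begin{equation}\label{eq:cert}
  G=2\big(\Rh'(f)-\Rh'(f')\big)+12\eps_i .
\end{equation}
A probe costs at most $6T$. The certificate is a variant of the hold-out
penalty of~\cite{BBL02}.

\begin{lemma}\label{lem:probe}
We always have $G\ge12\eps_i$. If $\gamma$ is valid, then with probability at
least $1-4e^{-m}$,
\[
  R(f)-R_i^*\le G\le\Gamma_i:=5\gamma_i+24\eps_i .
\]
\end{lemma}

The proof is in Appendix~\ref{app:probe}. A small certificate shows that $f$
competes with every class below $i$. A large certificate shows that every
class above $i$ has a large penalty. The certificates themselves need not be
monotone in $i$.

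\paragraph{Searching.}
Subsets of $\cP$ carry the induced order. An \emph{ideal} is a downward closed
subset. Linial and Saks~\cite{LS85b} proved that every nonempty finite poset
has an element such that the fraction of ideals containing it lies in
$[\delta,1-\delta]$, where $\delta=(3-\log5)/4>1/6$. Call such an element
\emph{central}.

We run $\Search(\cP,0,J)$, where $J$ is the least integer with
$2^J>\max_is_i$. The routine bisects on the logarithm of the accuracy. Before
each bisection, it trains a few largest antichains outright.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
$\Search(U,a,j)$
\begin{enumerate}
\item If $j=0$, return. Otherwise set $k=a+2^{j-1}$, $W=U\cap\cP_k$,
  $U^-=U\setminus\cP_k$ and $U^+=\emptyset$.
\item \emph{Peeling.} Repeat $j$ times: choose an antichain of $W$ of maximum
  size, probe all of its elements, and delete them from $W$.
\item \emph{Thresholding.} While $W\ne\emptyset$, probe a central element $x$
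  of $W$, obtaining a certificate $G$.\\
  If $G\le2^{-k}$, move $\{y\in W:y\preceq x\}$ from $W$ to $U^+$.\\
  If $G>2^{-k}$, move $\{y\in W:y\succeq x\}$ from $W$ to $U^-$.
\item Run $\Search(U^-,a,j-1)$ and $\Search(U^+,k,j-1)$.
\end{enumerate}
\end{minipage}}
\end{center}

\paragraph{Combining.}
The output is obtained by applying the next lemma to the candidates from all
probes. Each candidate can be validated only on the number of samples that its
own class can afford. Appendix~\ref{app:select} gives the construction and
proof.

\begin{lemma}\label{lem:select}
Let $f_1,\dots,f_q$ be functions returned by the oracle from classes
$i_1,\dots,i_q$. Using fresh samples, at cost at most $CqT$, one can compute a
function $f$ with $R(f)\le1$ such that, with probability at least
$1-5qe^{-m}$,
\[
  R(f)\le\min_{l}\big\{R(f_l)+C\eps_{i_l}\big\}.
\]
\end{lemma}

\subsection{Main result}

\begin{theorem}\label{thm:upper}
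Let Assumptions~\ref{as:order}--\ref{as:loss} hold, and let $H$ be defined
by~\eqref{eq:S}. The algorithm of Section~\ref{sec:alg} always costs at most
$CHT$. For every valid penalty $\gamma$, with probability at least
$1-CHe^{-m}$ its output satisfies
\[
  R(f)\le\min_{i\in\cP}\big\{R_i^*+C(\gamma_i+\eps_i)\big\}.
\]
\end{theorem}

\paragraph{Remarks.}
\begin{itemize}
\item[(a)] The algorithm receives no information about $\gamma$, and the
  coefficient of $R_i^*$ is one in both regimes. For failure probability
  $\delta$ it suffices that $m\ge\ln(CH/\delta)$.
\item[(b)] The proof uses the probe only through Lemma~\ref{lem:probe}. Any
  other learner and data-dependent penalty with those properties can replace
  it.
\item[(c)] Assumption~\ref{as:access} charges for sampling, training and
  evaluation. It does not charge for finding central elements, which involves
  only the poset. On a chain the median is central, and for bounded width a
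  central element can be found in polynomial time by listing the ideals. On any
  poset, Step~3 can be replaced by binary search along the chains of a Dilworth
  decomposition. This takes polynomial time and multiplies our bound on the
  number of probes by $O(\log(2K))$.
\end{itemize}

\subsection{Proofs}

We first show that the search leaves no good class uncovered. We then bound
the number of probes, which is the main step.

\subsubsection{Correctness of the search}

\begin{lemma}\label{lem:cover}
Let $\Gamma$ be order-preserving, with $\Gamma_i>2^{-s_i}$ for all $i$.
Suppose that every probe of a class $x$ returns a certificate at most
$\Gamma_x$. Then for each $i$ with $\Gamma_i\le1/2$, some probe of a class
$x\succeq i$ returns a certificate at most $2\Gamma_i$.
\end{lemma}

\begin{proof}
If $i$ is peeled, take $x=i$. Otherwise follow $i$ down the recursion. We
claim that whenever $i\in U$ in $\Search(U,a,j)$,
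\begin{itemize}
\item[(i)] $\Gamma_i>2^{-(a+2^j)}$, and
\item[(ii)] if $a>0$, some probe of a class $x\succeq i$ has returned
  $G\le2^{-a}$.
\end{itemize}
Both hold initially because $s_i<2^J$. If $i$ enters $U^+$, then $a+2^j$ is
unchanged, and the probe that moved $i$ gives (ii). If $i$ enters $U^-$, then
$a$ is unchanged. Moreover, either $s_i<k$, or a probe of some $x\preceq i$
returned $G>2^{-k}$. In both cases $\Gamma_i>2^{-k}$, which is (i).

When $j=0$, (i) reads $2^{-a}<2\Gamma_i\le1$. Hence $a>0$, and (ii) gives the
claim.
\end{proof}

\subsubsection{The number of probes}

For $W\subseteq\cP$, let $w(W)$ be its width, the largest size of an
antichain. Let $h(W)$ be the logarithm of the number of antichains of $W$.
Sending an ideal to its maximal elements shows that $2^{h(W)}$ is also the
number of ideals. The function $h$ is monotone and subadditive. It is additive
over disjoint sets with no comparabilities between them, and $h(W)=|W|$ when
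$W$ is an antichain.

A \emph{layering} is an order-reversing map $g$ from a set $D\subseteq\cP$ to
the positive integers with $g(i)\le s_i$ for all $i\in D$. Its \emph{value} is
$\sum_kh(g^{-1}(k))$. Let $\Lambda$ be the largest value of a layering. Every
layering extends to all of $\cP$, without decreasing its value, by
\begin{equation}\label{eq:extend}
  y\mapsto\min\big(\{s_y\}\cup\{g(x):x\in D,\ x\preceq y\}\big).
\end{equation}

\begin{proposition}\label{prop:count}
Whatever certificates are returned, the search makes at least one and at most
$22\Lambda$ probes. Moreover, $\Lambda\le H\le44\Lambda$.
\end{proposition}

The proof rests on the following splitting lemma. It uses the uncrossing map
$(I,I')\mapsto(I\cap I',I\cup I')$, familiar from correlation
inequalities~\cite{AD78}.

\begin{lemma}\label{lem:split}
For every finite poset $W$ and integer $r\ge0$, there is an order-reversing
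map $\pi:W\to\{1,\dots,2^r\}$ with
\[
  \sum_{l}h\big(\pi^{-1}(l)\big)\ge2^r\Big(h(W)-\tfrac32\,r\,w(W)\Big).
\]
\end{lemma}

\begin{proof}
Write $w=w(W)$. The uncrossing map on pairs of ideals is at most
$2^w$-to-one. Indeed, its value determines the symmetric difference $D$ of $I$
and $I'$. No element of $I\setminus I'$ is comparable to an element of
$I'\setminus I$. So the pair is determined once we know which minimal elements
of $D$ lie in $I$, and $D$ has at most $w$ minimal elements.

Given a triple of ideals, apply this map in positions $(1,2)$, then $(2,3)$,
then $(1,2)$. This sorts the three membership indicators of every element, and
so produces a nested triple. There are therefore at least $2^{3h(W)-3w}$
nested triples. The number of those with middle term $I$ is
$2^{h(I)+h(W\setminus I)}$, and there are $2^{h(W)}$ choices of $I$. Hence
some ideal $I$ satisfies
\[
  h(I)+h(W\setminus I)\ge2h(W)-3w .
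\]

Split every part in this way for $r$ rounds, always giving the ideal the
larger labels. All parts have width at most $w$. If $\Sigma_l$ is the sum of
$h$ over the parts after $l$ rounds, then
$\Sigma_{l+1}\ge2\Sigma_l-3w2^l$. Thus $2^{-l}\Sigma_l$ falls by at most
$3w/2$ in each round.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
A \emph{node} is an invocation of $\Search$ with $j\ge1$. We call $j$ its
height and $k$ its threshold. Since $a$ is always a multiple of $2^j$,
different nodes have different thresholds, and $j=1+\nu(k)$, where $2^{\nu(k)}$
is the largest power of two dividing $k$. For a node $v$, let $p_v$ be the
number of elements peeled, and let $W_v$ be the set $W$ at the start of
Step~3. Put $p=\sum_vp_v$.

\emph{Peeling probes.} Let $S$ be the set of all peeled elements. No element
is peeled twice, so $|S|=p$. For $x\in S$, let $d(x)$ be the size of the
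longest chain in $S$ with least element $x$. Every member $y$ of this chain
was peeled at a threshold $k\le s_y\le s_x$, and each peeled antichain
contains at most one member. Therefore
\[
  d(x)\le\sum_{k=1}^{s_x}\big(1+\nu(k)\big)\le2s_x .
\]
At least half of the elements of $S$ have the same parity of $d$. On those
elements, $\lceil d/2\rceil$ is a layering whose layers are antichains. Its
value is at least $p/2$, so
\begin{equation}\label{eq:peel}
  p\le2\Lambda .
\end{equation}

\emph{Thresholding probes.} The ideals of $W$ that contain $x$ correspond to
the ideals of $W\setminus\{y:y\preceq x\}$. Those that omit $x$ are the ideals
of $W\setminus\{y:y\succeq x\}$. Each probe in Step~3 thus multiplies the
number of ideals of $W$ by at most $5/6$. Node $v$ consequently makes at most
$4h(W_v)$ such probes.

The peeled antichains had maximum size, so $w(W_v)\le p_v/j$. Apply
Lemma~\ref{lem:split} to $W_v$ with $r=j-1$, and shift the labels to
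$\{a+1,\dots,k\}$. Because $W_v\subseteq\cP_k$, this gives a layering of
$W_v$, with value at least $2^{j-1}(h(W_v)-\frac32p_v)$.

The layerings of all nodes of height $j$ together form one layering. To check
this, note that no node ends with $x\in U^-$, $y\in U^+$ and $x\prec y$. In
that case $x\in\cP_k$, since $\cP_k$ is an ideal, so both elements were moved
in Step~3. Whichever was moved first would have taken the other with it. Now
let $x\prec y$ belong to different nodes of height $j$. At the last common
ancestor of these nodes, $x$ went to $U^+$ and $y$ went to $U^-$, so $x$
receives the larger label. Different nodes of height $j$ use disjoint labels,
and we conclude that
\[
  \sum_{v\text{ of height }j}\Big(h(W_v)-\tfrac32p_v\Big)\le2^{1-j}\Lambda .
\]
Summing over $j$ gives $\sum_vh(W_v)\le2\Lambda+\frac32p$.
By~\eqref{eq:peel}, the total number of probes is at most
$p+4(2\Lambda+\frac32p)\le22\Lambda$. At least one probe is made, since
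otherwise all of $\cP=\cP_1$ would reach the node with threshold $1$ and
peeling would occur there.

\emph{Comparison with $H$.} Choosing an antichain in each layer of a layering
gives a member of $\cS$, and different choices give different members. Hence
$\Lambda\le H$.

Conversely, fix $S\in\cS$. Let $g_S(x)$ be the size of the longest chain in
$\{y\in S:y\succeq x\}$. This map is order-reversing. It satisfies
$g_S(x)\le s_x$, because the members of such a chain lie in distinct
antichains $A_k$ with $k\le s_x$. Run the search with the artificial
certificates $G=2^{-g_S(x)}$. At each node, an unpeeled element $x$ enters
$U^+$ exactly when $g_S(x)\ge k$.

Suppose that $x\in S$ is never peeled. It then finishes with
$a=g_S(x)\ge1$, so it was moved to $U^+$ at threshold $g_S(x)$. The
responsible probe was at some $y\succeq x$ with $g_S(y)\ge g_S(x)$. Since
$x\in S$, this forces $y=x$. Thus every element of $S$ is probed.

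Fix a rule for breaking ties in the search. We can then recover $S$ from two
bits per probe: the outcome of the comparison with $2^{-k}$, and whether the
probed element is in $S$. Hence $H\le2\cdot22\Lambda$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

By Proposition~\ref{prop:count} there are at most $22H$ probes. With
Lemma~\ref{lem:select}, this gives the bound on the cost. Every step uses
fresh samples, so Lemmas~\ref{lem:probe} and~\ref{lem:select} apply
conditionally on the past. All of their conclusions hold with probability at
least $1-CHe^{-m}$, and we work on this event.

The vector $\Gamma=5\gamma+24\eps$ is order-preserving, and
$\Gamma_i\ge24m/n_i>2^{-s_i}$. Fix $i$. If $\Gamma_i>1/2$, then
$R(f)\le1\le R_i^*+2\Gamma_i$. Otherwise Lemma~\ref{lem:cover} provides a
probe of some $x\succeq i$, with candidate $f_x$ and certificate
$G\le2\Gamma_i$. Since $\eps_x\le G/12$ and $R_x^*\le R_i^*$,
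\[
  R(f)\le R(f_x)+C\eps_x\le R_x^*+CG\le R_i^*+C\Gamma_i .
\]
This proves the theorem.\qed

\section{A matching lower bound}\label{sec:lower}

We now show that $H$ is the right overhead for every poset and every cost
vector. The hard problems satisfy the stronger Assumption~\ref{as:loss}(b),
while the procedure is asked only for the slow rate. The bound therefore
applies to both regimes.

\subsection{Main result}

A procedure may be randomized, may call the oracle on any list of examples,
and may output any measurable function. We also let it inspect the returned
functions in full, free of charge.

\begin{theorem}\label{thm:lower}
Fix $\cP$, the costs, $T$, $m$ and $\lambda\ge1$, and suppose that
$n_i\ge(120\lambda)^4m$ for all $i$. Consider a procedure whose cost is always
at most $BT$. Suppose that, for every problem satisfying
Assumptions~\ref{as:order}, \ref{as:access} and~\ref{as:loss}(b) and every
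valid penalty, it satisfies~\eqref{eq:oracle} with $\eps_i=\sqrt{m/n_i}$ with
probability at least $1/2$. Then
\[
  B\ge\frac{H}{C\lambda\log(2\lambda)} .
\]
\end{theorem}

In the hard problems, one useful function is added to a class $z$. Every class
strictly above $z$ can imitate it by memorizing the training set, so only an
expensive call to $z$ itself reveals it. The possible locations of $z$ are the
places where the penalty jumps, and an expensive call gives only one bit about
these places. The penalties we construct bound the uniform deviations, so
aiming only at the benchmark of Example~\ref{ex:global} does not help.

\subsection{An entropy lemma}

The following lemma shows that finding each element of an unknown set with
constant probability requires as many bits, up to a constant factor, as
identifying the set.

\begin{lemma}\label{lem:entropy}
Let $\cA$ be a nonempty family of subsets of a finite set, and let $q\ge0$ be
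an integer. For an unknown $A\in\cA$, a randomized strategy names at most $q$
elements in turn. After each it receives one bit, determined by $A$ and the
named element. Suppose that for every $A\in\cA$ and $z\in A$, the strategy
names $z$ with probability at least $1/4$. Then $\log|\cA|\le28q$.
\end{lemma}

\begin{proof}
Counting the expected number of named elements shows that $|A|\le4q$ for all
$A\in\cA$. In particular we may assume that $q\ge1$. Let $A$ be uniform on
$\cA$ and independent of the random seed $\omega$ of the strategy. List its
elements as $Z_1,\dots,Z_L$ according to a fixed linear order. Let $\iota_l$
be minus the logarithm of the conditional probability of the realized value of
$Z_l$, given $L,Z_1,\dots,Z_{l-1}$. Each $\iota_l$ is a nonnegative function
of $A$. Writing $\Ent$ for Shannon entropy,
\[
  \E\sum_{l\le L}\iota_l=\Ent(A\mid L)\le\Ent(A).
\]

Let $F$ be the set of indices $l$ for which $Z_l$ is named. Let $Y$ record the
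bits received, whether each named element belongs to $A$, and the pair
$(L,F)$. Then $Y$ has at most $2^q\cdot2^q\cdot2^{4q+1}\le2^{7q}$ values for
each $\omega$. The pair $(\omega,Y)$ determines the named elements of $A$, and
hence determines $Z_l$ for every $l\in F$.

Given $(\omega,Y)$, generate a sequence of length $L$ from left to right. At a
position $l\in F$, write the known element $Z_l$. At any other position, draw
from the original conditional law of $Z_l$ given $L$ and the sequence so far,
choosing arbitrarily if that law is undefined. This distribution gives the
true sequence probability $2^{-\sum_{l\notin F}\iota_l}$. Entropy is at most
cross-entropy, so
\[
  \Ent(A\mid\omega,Y)\le\E\sum_{l\notin F}\iota_l\le\tfrac34\Ent(A).
\]
The last step holds because, given $A$, each index lies outside $F$ with
probability at most $3/4$. It follows that
$\Ent(A)=\Ent(A\mid\omega)\le7q+\frac34\Ent(A)$.
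\end{proof}

\subsection{The hard problems}\label{sec:hard}

Set $r=\lceil8\log(80\lambda)\rceil$ and $\theta=2^{-r/8}$, so that
$1/(160\lambda)\le\theta\le1/(80\lambda)$. The construction depends on a
layering $g$ of all of $\cP$ and a residue class $\cT$ of integers modulo $r$.
We choose both later.

\paragraph{Scales.}
Put $t_i=g(i)+s_i\le2s_i$ and $L_t=\{i:t_i=t\}$. Both summands are
order-reversing. Therefore
\begin{equation}\label{eq:same}
  \text{comparable elements of one set $L_t$ have the same values of $g$ and
  of $s$.}
\end{equation}
Let $\bar t_i$ be the least element of $\cT$ that is at least $t_i$, and
define the amplitude $\rho_i=2^{-\bar t_i/8}\le1$. If $i\preceq j$, then
either $\rho_i=\rho_j$ or $\rho_i\le\theta\rho_j$.

Let $\cA$ consist of all sets obtained by choosing an antichain in $L_t$ for
each $t\in\cT$ and taking the union. Fix $A\in\cA$. Call $i$ \emph{lean} if
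$i\preceq z$ and $t_i=t_z$ for some $z\in A$, and \emph{rich} otherwise. Then
\begin{equation}\label{eq:lean}
  i\preceq j,\quad \rho_i=\rho_j,\quad j\text{ lean}
  \qquad\Longrightarrow\qquad
  t_i=t_j,\quad s_i=s_j,\quad i\text{ lean}.
\end{equation}
Indeed, the hypotheses give $t_j\le t_i\le\bar t_i=\bar t_j=t_j$,
and~\eqref{eq:same} applies.

\paragraph{Classes.}
Let $\cM_i$ be the set of finitely supported functions
$u:[0,1)\to[-\rho_i,\rho_i]$. If $i$ is lean, we require in addition that
\[
  \sum_x\big(|u(x)|-\theta\rho_i\big)_+\le\theta\rho_i2^{s_i}m .
\]
Each $\cM_i$ is convex and is closed under restriction, by which we mean
setting a function to zero outside a given set. If $i\preceq j$, then
$\cM_i\subseteq\cM_j$. This is immediate when $\rho_i\le\theta\rho_j$ or $j$
is rich, and follows from~\eqref{eq:lean} otherwise.

Divide $[0,1)$ into $N$ equal intervals, and let $\varphi$ equal an
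independent uniform sign on each. Given $\varphi$, the data have $x$ uniform
and $y=\varphi(x)$. The \emph{null problem} has $\F_i=\cM_i$ for all $i$. For
$z\in A$, the \emph{problem planted at $z$} has
\[
  \F_i=\operatorname{conv}\big(\cM_i\cup\{\rho_z\varphi/2\}\big)
  \ \text{ if }i\succeq z,\qquad \F_i=\cM_i\ \text{ otherwise}.
\]
All of these problems satisfy Assumptions~\ref{as:order}
and~\ref{as:loss}(b).

\paragraph{Penalties.}
Every $f\in\F_i$ has the form $\beta\varphi+u$ with $0\le\beta\le1/2$ and
$u\in\cM_i$. The function $\beta\varphi$ has constant loss $(1-\beta)^2/4$,
the function $u$ vanishes almost everywhere, and the loss is $1$-Lipschitz in
the prediction. A sample of size $n_i\ge2^{s_i}m$ almost surely has distinct
points $x_l$, and then
\[
  |\Rh(f)-R(f)|\le\frac1{n_i}\sum_l|u(x_l)|\le
  \begin{cases}2\theta\rho_i&\text{if $i$ is lean},\\
  \rho_i&\text{if $i$ is rich}.\end{cases}
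\]
Set $\gamma_i=4\theta\rho_i$ for lean $i$ and $\gamma_i=2\rho_i$ for rich $i$.
This vector is monotone. For $i\preceq j$ with equal amplitudes this follows
from~\eqref{eq:lean}, and otherwise
$\gamma_i\le2\rho_i\le2\theta\rho_j\le\gamma_j$. So $\gamma$ is valid for the
null problem and for every planted problem. It depends on $A$, but not on $z$
or $\varphi$.

\paragraph{The oracle.}
In the null problem, the oracle returns the empirical minimizer among the
members of $\cM_i$ supported on the listed points. This minimizer exists by
compactness and is unique by strict convexity. A call to class $i$ is
\emph{large} if its list has more than $\theta2^{s_i}m$ examples, and
\emph{small} otherwise. A large call costs more than
$\theta c_in_i/2\ge\theta T/4$. The number of large calls is therefore at most
\begin{equation}\label{eq:q}
  q=\lfloor4B/\theta\rfloor .
\end{equation}
On a small call the extra constraint for lean classes is vacuous, so the
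answer does not depend on $A$. On a large call, it depends on $A$ only through
whether $i$ is lean.

In the problem planted at $z$, the oracle returns any empirical minimizer on a
large call to $z$, and gives the null answer on every other call. We must
check that the null answer is still an empirical minimizer when $i\succeq z$.
If $i\succ z$, then either $\rho_z\le\theta\rho_i$ or $i$ is rich. Otherwise
\eqref{eq:lean} would give $z\prec i\preceq z'$ for some $z'\in A$ with
$t_{z'}=t_z$, contradicting the definition of $\cA$. In either case the
restriction of $\rho_z\varphi/2$ to the listed points belongs to $\cM_i$. The
same holds for a small call to $i=z$. By convexity, the restriction of every
$f\in\F_i$ then belongs to $\cM_i$, which proves the claim.

\begin{lemma}\label{lem:hit}
If $N$ is large enough, then for every $A\in\cA$ and $z\in A$, a procedure as
in Theorem~\ref{thm:lower}, run on the null problem, makes a large call to $z$
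with probability at least $1/4$. The probability includes the choice of
$\varphi$. The same holds if the procedure is given $\gamma$ and is only
required to satisfy~\eqref{eq:oracle} for this $\gamma$.
\end{lemma}

\begin{proof}
The class $z$ is lean, and $\rho_z=2^{-t_z/8}\ge2^{-s_z/4}$. The assumption on
$n_z$ gives $2^{-s_z/4}\le1/(80\lambda)$. Hence
$\eps_z\le2^{-s_z/2}\le\rho_z/(80\lambda)$, and
$\lambda(\gamma_z+\eps_z)\le\rho_z/16$. In the problem planted at $z$ we have
$R_z^*=(1-\rho_z/2)^2/4\le1/4-\rho_z/8$. With probability at least $1/2$, the
output in that problem therefore satisfies
\begin{equation}\label{eq:good}
  R(f)\le\tfrac14-\tfrac1{16}\min_i\rho_i .
\end{equation}

Now consider the null problem. Clipping $f$ to $[-1,1]$ does not increase its
risk, and $R(f)\ge\frac14-\frac12\int f\varphi$. The null oracle does not
depend on $\varphi$. Condition on the coins of the procedure and on its at
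most $BT$ samples. Then $f$ is fixed, and the signs on the intervals that
contain no sample are still independent and uniform. The sampled intervals
contribute at most $BT/N$ to $\int f\varphi$. The others contribute a centered
sum with variance at most $1/N$. By Chebyshev's inequality, \eqref{eq:good}
has probability at most $1/4$ once $N$ is large.

Run the two problems with the same $\varphi$, samples and coins. The runs
coincide unless the null run makes a large call to $z$. That event thus has
probability at least $1/2-1/4$. Revealing $\gamma$ does not affect the
argument, because it is the same in both problems.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $g$ to be a layering of $\cP$ of value $\Lambda$. By~\eqref{eq:same} and
then by subadditivity,
\[
  \sum_th(L_t)=\sum_{k,b}h\big(\{i:g(i)=k,\ s_i=b\}\big)
  \ge\sum_kh\big(g^{-1}(k)\big)=\Lambda .
\]
We can therefore choose $\cT$ so that
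$\log|\cA|=\sum_{t\in\cT}h(L_t)\ge\Lambda/r$.

Regard $\varphi$, the stream of samples and the coins as the random seed.
Given the seed, the null run depends on $A$ only through one bit for each
large call. By Lemma~\ref{lem:hit}, the sequence of large calls is a strategy
to which Lemma~\ref{lem:entropy} applies. With~\eqref{eq:q} and
Proposition~\ref{prop:count}, we obtain
\[
  \frac{H}{44r}\le\frac{\Lambda}{r}\le28q\le\frac{112B}{\theta}.
\]
Substituting the values of $r$ and $\theta$ completes the proof.\qed

\section{Known penalties and some consequences}\label{sec:known}

To separate the cost of the structure from the cost of estimating the
penalties, suppose now that a valid penalty is part of the input.

\begin{theorem}\label{thm:known}
For procedures that are given a valid penalty $\gamma$ and must compete with
it, the upper bound of Theorem~\ref{thm:upper} and the lower bound of
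Theorem~\ref{thm:lower} both hold with $\alpha$ in place of $H$.
\end{theorem}

\begin{proof}
The upper bound extends the coarse grid of~\cite{ABD12}. Put
$\Gamma=\gamma+\eps$. For $k\ge1$, let $A_k$ be the set of maximal elements of
$\{i:\Gamma_i\le2^{-k}\}$. Since $\Gamma_i\ge m/n_i$, this is an antichain of
$\cP_k$. So $S=\bigcup_kA_k$ has at most $\alpha$ elements. If $S$ is empty,
add an arbitrary class. Train each $x\in S$ on $n_x$ samples, and apply
Lemma~\ref{lem:select}. Every $i$ with $\Gamma_i\le1/2$ lies below some
$x\in S$ with $\Gamma_x\le2\Gamma_i$. With probability at least
$1-6\alpha e^{-m}$, we then have
$R(f)\le R_x^*+C\Gamma_x\le R_i^*+C\Gamma_i$ for all such $i$. The other
classes impose no constraint.

For the lower bound, take $S\in\cS$ with $|S|=\alpha$. The map $g_S$ from the
proof of Proposition~\ref{prop:count}, restricted to $S$, is a layering whose
layers are antichains. Extend it by~\eqref{eq:extend} and use it in
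Section~\ref{sec:hard}. By~\eqref{eq:same}, each $S\cap L_t$ is an antichain.
Choose $\cT$ so that $A=\bigcup_{t\in\cT}(S\cap L_t)\in\cA$ has at least
$\alpha/r$ elements. By Lemma~\ref{lem:hit}, the null run makes at least
$|A|/4$ large calls in expectation. Hence $4B/\theta\ge\alpha/(4r)$.
\end{proof}

We can now evaluate the two overheads for concrete structures.

\begin{corollary}\label{cor:table}
Suppose that $n_i\ge mT^{1/3}$ for all $i$, and let $s=\lceil\log T\rceil$. Up
to constant factors, which depend on $d$ in the last row, the overheads are as
follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
Structure & Known penalties $(\alpha)$ & Unknown penalties $(H)$\\\hline
$K$ unrelated classes & $K$ & $K$\\
$K$ nested classes & $\min\{K,s\}$ & $s\log(1+K/s)$\\
$L\ge2s$ stages of $w$ classes & $sw$ & $s\,(w+\log(L/s))$\\
The grid $\{1,\dots,L\}^d$, $d\ge2$ & $L^{d-1}\min\{L,s\}$ &
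$L^{d-1}\min\{L,s\}$
\end{tabular}
\end{center}
In the third row, the classes within a stage are unrelated, and each contains
all classes of earlier stages.
\end{corollary}

\begin{proof}
Every $s_i$ is within a constant factor of $s$. Multiplying the number of
antichains by a constant changes both the largest size of a union and the
logarithm of the number of unions by at most a constant factor. So we may
replace $\cS$ by the family of unions of $s$ antichains.

In the first three rows, the largest unions have the stated sizes, and the
numbers of unions are
\[
  2^K,\qquad\sum_{j\le s}\binom Kj,\qquad\sum_{j\le s}\binom Lj(2^w-1)^j .
\]
The grid is partitioned by coordinate sums into at most $dL$ antichains, so
$\alpha\ge L^d\min\{1,s/(dL)\}$. Each of its $L^{d-2}$ parallel planar slices
has $\binom{2L}{L}\le4^L$ antichains. Hence $h(\cP)\le2L^{d-1}$ and
$\alpha\le H\le\min\{L^d,2sL^{d-1}\}$.
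\end{proof}

For instance, take nested classes with $c_i=i$ for $i\le\sqrt T$, which is the
cost structure of~\cite[Example 2]{ABD12} with $d_i=i$. The minimax overhead
for this structure is $\Theta(\log^2T)$ with unknown penalties and
$\Theta(\log T)$ with known ones. So the guarantee
of~\cite[Theorem 1]{ABD12} extends to data-dependent penalties at the price of
one more logarithm, and no procedure in our model avoids it. On a square grid
of two or more size parameters, by contrast, estimating the penalties changes
the worst-case overhead only by a constant.

\section{Discussion}

One family of sets, $\cS$, determines the overhead of budgeted model selection
for every inclusion structure. Its largest member counts the classes that must
be trained even when the penalties are known. The logarithm of its size also
accounts for the training needed to find out which classes these are.

The scope of the characterization is set by Assumption~\ref{as:access}. The
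lower bounds are worst-case statements about procedures that treat training as
a black box. They leave room for a smaller overhead on a particular family of
classes whose internal form the procedure can exploit. The bounds match for
each fixed, sufficiently large $\lambda$ in~\eqref{eq:oracle}, and we have not
determined the optimal dependence on a growing $\lambda$. It would also be
interesting to find the analogue of $\cS$ when classes contain one another
only approximately.

\appendix

\section{Proof of Lemma~\ref{lem:probe}}\label{app:probe}

We use Bernstein's inequality in the following form. If $\xi$ has variance at
most $v$ and $|\xi-\E\xi|\le b$, then with probability at least $1-2e^{-m}$
the mean of $n$ independent copies is within $\sqrt{2vm/n}+2bm/(3n)$ of
$\E\xi$.

Since $f'$ minimizes $\Rh'$, we have $G\ge12\eps_i$. Put
\[
  X=R(f)-R_i^*,\qquad \widehat X=\Rh'(f)-\Rh'(f_i^*),\qquad
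  Y=\Rh'(f_i^*)-\Rh'(f')\ge0,
\]
so that $G=2\widehat X+2Y+12\eps_i$. The function $f$ is independent of the
second sample. We claim that, with probability at least $1-2e^{-m}$,
\begin{equation}\label{eq:dev}
  |\widehat X-X|\le X/2+6\eps_i .
\end{equation}
Under Assumption~\ref{as:loss}(a), Hoeffding's inequality gives the stronger
bound $\sqrt2\,\eps_i$. Under Assumption~\ref{as:loss}(b), convexity of $\F_i$
gives $\E(f-f_i^*)^2\le4X$. The difference of the two losses is at most
$\min\{1,|f-f_i^*|\}$ in absolute value. Bernstein's inequality thus bounds the
deviation by $\sqrt{8X\eps_i}+4\eps_i/3\le X/2+6\eps_i$.

By validity, $X\le\gamma_i$ and $Y\le\gamma_i$ except with probability
$2e^{-m}$. When these bounds and~\eqref{eq:dev} hold,
\[
  X\le2\widehat X+12\eps_i\le G\le3X+2Y+24\eps_i\le\Gamma_i .
\]
This proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:select}}\label{app:select}

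Under Assumption~\ref{as:loss}(a), evaluate each $f_l$ on $n_{i_l}$ fresh
samples, and return a minimizer of the empirical risk plus $\eps_{i_l}$. By
Hoeffding's inequality, each empirical risk is within $\eps_{i_l}$ of its mean
except with probability $2e^{-m}$. The claim follows with $C=2$.

Under Assumption~\ref{as:loss}(b), we first aggregate candidates of similar
cost, and then merge the results from the cheapest to the most expensive. We
may assume that $q\le e^m$, since otherwise the probability bound is vacuous.

\paragraph{Candidates of similar cost.}
We use the star algorithm of Audibert~\cite{Aud07}; see
also~\cite[Section 4]{KRV22}. Given $q$ functions with values in $[-1,1]$ and
$n$ samples with $|y|\le1$, it minimizes the empirical squared loss over the
segments joining the empirical minimizer to the other functions. With
probability at least $1-e^{-m}$, its risk exceeds that of the best function by
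at most $C(\log q+m)/n$. It evaluates each function once on each sample, and
its output is a convex combination of two of the functions.

Let group $b$ consist of the candidates with $s_{i_l}=b$, and put $N_b=2^bm$.
One evaluation of a member costs at most $T/N_b$. For each nonempty group, run
the star algorithm on $N_b$ fresh samples. This costs $O(T)$ per member, and
gives a function $u_b$ whose risk is within $C2^{-b}$ of the best in the group.

\paragraph{Merging two functions.}
Let $u,v$ take values in $[-1,1]$, and put $\eta=2^{-b}$. We show that $N_b$
fresh samples suffice to choose $v'\in\{v,u,(u+v)/2\}$ such that, with
probability at least $1-4e^{-m}$,
\begin{equation}\label{eq:safe}
  R(v')\le\min\{R(v),\ R(u)+C\eta\}.
\end{equation}
The gain from averaging two distant functions is standard in
aggregation~\cite{Aud07,LM09,SB21}. Here we need the asymmetric
form~\eqref{eq:safe}, which loses nothing relative to $v$.

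Let $\Delta=R(v)-R(u)$ and $D=\E(u-v)^2$, with empirical versions
$\widehat\Delta$ and $\widehat D$. By Bernstein's inequality, with probability
at least $1-4e^{-m}$,
\[
  |\widehat\Delta-\Delta|\le\sqrt{2D\eta}+\tfrac43\eta,\qquad
  |\widehat D-D|\le\sqrt{8D\eta}+\tfrac83\eta\le\tfrac12D+7\eta .
\]
On this event, $\frac23(\widehat D-7\eta)\le D\le2\widehat D+14\eta$, and so
\[
  |\widehat\Delta-\Delta|\le\tau:=7\sqrt{\eta(\widehat D+\eta)} .
\]
We distinguish three cases.
\begin{itemize}
\item If $|\widehat\Delta|>\tau$, take the empirically better of $u$ and $v$.
  It also has the smaller risk.
\item If $|\widehat\Delta|\le\tau$ and $\widehat D\ge24\tau+7\eta$, take the
  midpoint. Here $|\Delta|\le2\tau$ and $D\ge16\tau$, so
  \[
    R\Big(\frac{u+v}2\Big)=\min\{R(u),R(v)\}+\frac{|\Delta|}2-\frac D{16}
    \le\min\{R(u),R(v)\}.
  \]
\item Otherwise keep $v$. The inequality $\widehat D<24\tau+7\eta$ forces
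  $\widehat D\le C\eta$, and hence $\Delta\le2\tau\le C\eta$.
\end{itemize}
This proves~\eqref{eq:safe}.

\paragraph{Merging all groups.}
Visit the nonempty groups in decreasing order of $b$. Start with $v=u_b$ for
the first group, and at each later group replace $v$ by its merge with $u_b$.
By~\eqref{eq:safe}, the risk of $v$ never increases. The final function
therefore has risk at most $R(u_b)+C2^{-b}$ for every group $b$. Since
$2^{-b}<2\eps_{i_l}$ for members of group $b$, this is the required bound. The
failure probability is at most $5e^{-m}$ per group.

When group $b$ is visited, $v$ involves at most two candidates from each group
$b'>b$. Evaluating it on $N_b$ samples costs at most
$\sum_{b'>b}2TN_b/N_{b'}\le2T$. Each merge thus costs $O(T)$, and the total
cost is $O(qT)$.\qed

\end{document}
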